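# Necessary and sufficient step conditions for CQ-type algorithms with inverse strongly monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CQ algorithm for the split feasibility problem (SFP) is a case of the iteration $x_{k+1}=P_C(x_k-\tau_kf(x_k))$ with $f$ inverse strongly monotone. We determine all positive sequences $(\tau_k)$, fixed in advance, for which this iteration converges weakly for every such operator on a Hilbert space that has a zero in $C$, whatever its constant. The criterion is explicit and admits unbounded steps. It follows from upper and lower bounds for the dimension-free worst-case growth of the iterates, which agree up to an absolute factor in the operator's constant. For the SFP itself we prove the criterion sufficient; necessity concerns the whole operator class. For Yang's normalized steps, we show that the sufficient condition of Wang, Xu and Su is also necessary, already for one SFP in the plane.

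**Key Words and Phrases:** Split feasibility problem, CQ algorithm, variable step, inverse strongly monotone operator, Krasnosel'skii–Mann iteration.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 65K15.

## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets and let $A$ be an $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [4] is the iteration

$$x_{k+1}=P_C(x_k-\tau_kf(x_k)), \tag{1.2}$$

where $f=A^t(I-P_Q)A$ and $\tau_k$ is a constant in $(0,2/L)$, with $L=\|A\|^2$. Since $L$ is often unknown, Wang, Xu and Su [14] studied the two choices

$$\tau_k=\varrho_k/\|f(x_k)\|\qquad\text{and}\qquad \tau_k=\varrho_k. \tag{1.3}$$

The first is due to Auslender [2] and Yang [16]. Using only the inverse strong monotonicity of $f$, they proved in $\mathbb R^n$ that both choices give convergence when

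$$\sum_k\varrho_k=\infty,\qquad \sum_k\varrho_k^2<\infty. \tag{1.4}$$

This leaves open which sequences can be used when nothing is known about $L$.

The standard theory of prescribed steps keeps them, at least eventually, in $(0,2/L)$; see [3, 15]. Within such bounds, sharp conditions are known for related iterations [8, 13]. Steps beyond the classical bound have been justified when they are adaptive [11, 18] or random [6]. They have also been justified for gradients with known $L$ [1, 17], where lower bounds on the rate are now available [9, 12]. We know of no convergence criterion that applies to an arbitrary positive sequence.

The purpose of this paper is to give one. For a positive sequence $h=(h_k)_{k\ge1}$ and integers $0\le p<q$, put

$$d(p,q)=\max_{p\le l<q}\ \sum_{i=p+1}^{l}h_i(1-h_i)\ \ge 0 .$$

A *chain* is a list $0=q_0<q_1<\dots<q_r$ with $h_{q_j}>1$ for $j\ge1$. Define

$$\Gamma(h)=\sup_{\text{chains}}\ \prod_{j=1}^r\frac{h_{q_j}^2}{1+d(q_{j-1},q_j)}\in[1,\infty], \tag{1.5}$$

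the empty product being $1$.

Let $K(\tau,L)$ be the supremum of $\|x_k-z\|^2/\|x_1-z\|^2$ for (1.2). It is taken over all $k$, all dimensions, all $C$, all $\frac1L$-inverse strongly monotone $f$, all zeros $z\in C$ of $f$, and all $x_1\in C\setminus\{z\}$. We prove that there is an absolute constant $c>0$ such that

$$\Gamma(cL\tau)\ \le\ K(\tau,L)\ \le\ \Gamma(4L\tau) \tag{1.6}$$

for every positive sequence $\tau$ and every $L>0$. We then show that (1.2) converges weakly to a zero, for every inverse strongly monotone operator on a Hilbert space with a zero in $C$, if and only if

$$\sum_k\tau_k=\infty\qquad\text{and}\qquad\Gamma(L\tau)<\infty\ \text{ for every }L>0. \tag{1.7}$$

Thus (1.4) is far from necessary for the second choice in (1.3): the steps need not even be bounded. For the first choice, (1.4) turns out to be exactly the right condition.

Section 2 establishes a one-step inequality that holds for steps of any size. Section 3 derives the upper bound and convergence. Section 4 proves the lower bound and both characterizations, and gives examples.

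## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Standard facts on projections and monotone operators can be found in [3].

**Lemma 2.1.** *For $u,u'\in\mathcal H$ and $x\in C$:*

(i) *$\langle u-P_Cu,x-P_Cu\rangle\le0$;*

(ii) *$\|P_Cu-P_Cu'\|^2\le\langle P_Cu-P_Cu',u-u'\rangle$;*

(iii) *the function $\operatorname{dist}^2(\cdot,C)$ is convex, with gradient $2(I-P_C)$.*

**Definition 2.2.** An operator $f:\mathcal H\to\mathcal H$ is *$\frac1L$-inverse strongly monotone* ($\frac1L$-ism) if
$$L\langle f(x)-f(y),x-y\rangle\ge\|f(x)-f(y)\|^2\qquad(x,y\in\mathcal H).$$
It is *ism* if this holds for some $L>0$.

The operator $A^t(I-P_Q)A$ is ism with $L=\|A\|^2$. If (1.1) is consistent, its solutions are the zeros of this operator in $C$ [14, Lemmas 2.3 and 2.4]. We treat the more general variational inequality

$$\text{find } z\in C\text{ with }\langle f(z),x-z\rangle\ge0\text{ for all }x\in C. \tag{2.1}$$

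If $f$ has a zero $z_0\in C$, then every solution $z$ of (2.1) is a zero, because $\|f(z)\|^2\le L\langle f(z),z-z_0\rangle\le0$.

For the rest of this section $f$ is $1$-ism. By Minty's theorem, the operator $M$ with graph $\{(x-f(x),f(x)):x\in\mathcal H\}$ is maximal monotone. Hence so is $B=M+I-P_C$.

A *pair* means a point $(u,w)$ of the graph of $B$. We write $\bar u=P_Cu$ and $\eta=u-\bar u$, so that $w-\eta\in Mu$. For $x\in C$ put

$$D(x,u)=\|x-u\|^2-\|\bar u-u\|^2,\qquad b(x)=D(x,x-f(x)).$$

The function $b$ is twice Fukushima's regularized gap function [7]. By Lemma 2.1(i),

$$D(x,u)\ge\|x-\bar u\|^2,\qquad b(x)\ge\|x-P_C(x-f(x))\|^2. \tag{2.2}$$

In the spirit of Kobayashi [10], we compare a step of (1.2) with a resolvent step, here for $B$.

**Lemma 2.3.** *Let $x\in C$, $h>0$, $x^+=P_C(x-hf(x))$ and $b=b(x)$. Let $(u,w)$ be a pair.*

(i) *$b\le D(x,u)+\|w\|^2$.*

(ii) *$D(x^+,u)\le D(x,u)-2h\langle w,x-\bar u\rangle+(h^2-h)b+h\|w\|^2$.*

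(iii) *Some pair $(u',w')$ satisfies $\|w'\|\le\|w\|$ and*
$$D(x^+,u')\le D(x,u)+(h^2-h)(b-\|w'\|^2)+h(\|w\|^2-\|w'\|^2).$$

(iv) *If $h>1$, some pair $(u',w')$ satisfies $\|w'\|^2\le b$ and $D(x^+,u')\le h^2(b-\|w'\|^2)$.*

(v) *If $h\le1$, then $b(x^+)\le b$.*

*Proof.* Write $f$ for $f(x)$, and put
$$y=x-f,\qquad G=x-P_Cy,\qquad g=(x-x^+)/h,\qquad \xi=g-f.$$
Then $(y,G)$ is a pair, $\|G\|^2\le b$, and $\xi$ is normal to $C$ at $x^+$.

For two pairs, expanding the squares gives
$$D(x,u)=D(x,u')+2\langle\bar u'-x,u-u'\rangle+D(\bar u',u).$$
Here $D(\bar u',u)\ge\|\bar u-\bar u'\|^2\ge\|u-u'\|^2-2\langle\eta-\eta',u-u'\rangle$. Since $M$ is monotone, it follows that

$$D(x,u)\ge D(x,u')+2\langle\bar u'-x,u-u'\rangle+\|u-u'\|^2-2\langle w-w',u-u'\rangle. \tag{2.3}$$

(i) With $(u',w')=(y,G)$, inequality (2.3) gives
$$D(x,u)\ge b+\|u-y\|^2-2\langle w,u-y\rangle\ge b-\|w\|^2.$$

(ii) Put $b_h=2\langle f,g\rangle-\|g\|^2=\|g\|^2-2\langle\xi,g\rangle$. This is the maximum of $2\langle f,v\rangle-\|v\|^2$ over $v\in(x-C)/h$. That set shrinks as $h$ grows, and $b_1=b$. Hence $(h^2-h)b_h\le(h^2-h)b$ for every $h>0$.

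Monotonicity of $M$ gives $\langle f+\eta-w,\,x-\bar u-(f+\eta)\rangle\ge0$. Therefore
$$2\langle f+\eta-w,x-\bar u\rangle\ge\|f+\eta\|^2-\|w\|^2\ge b_h+2\langle g,\eta\rangle-\|w\|^2.$$
Lemma 2.1(i) gives $\langle\xi-\eta,x-\bar u\rangle\ge h\langle\xi,g\rangle$. Adding twice this inequality, we obtain
$$2\langle g-w,x-\bar u\rangle\ge b_h+2\langle g,\eta\rangle-\|w\|^2+2h\langle\xi,g\rangle.$$
Now (ii) follows on inserting this in the identity
$$D(x^+,u)-D(x,u)=h^2\|g\|^2-2h\langle g,x-\bar u\rangle+2h\langle g,\eta\rangle.$$

(iii) For $\lambda>0$, maximality gives a pair with $u=u'+\lambda w'$. Monotonicity gives $0\le2\langle w-w',w'\rangle\le\|w\|^2-\|w'\|^2$. So (2.3) yields

$$D(x,u')\le D(x,u)+2\lambda\langle w',x-\bar u'\rangle-\lambda^2\|w'\|^2+\lambda(\|w\|^2-\|w'\|^2). \tag{2.4}$$

Take $\lambda=h$ and add (ii) for the pair $(u',w')$.

(iv) Use (2.4) with $(u,w)=(y,G)$ and $\lambda=h-1$. Then $\|w'\|^2\le\|G\|^2\le b$. We have $x-\bar u'=f+\eta'+\lambda w'$, and monotonicity of $M$ gives $\langle f+\eta'-w',w'\rangle\ge0$. Thus $\langle w',x-\bar u'\rangle\ge h\|w'\|^2$. Adding (ii) for $(u',w')$, we get
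$$D(x^+,u')\le(1+\lambda+h^2-h)b-(h+\lambda^2+\lambda)\|w'\|^2=h^2(b-\|w'\|^2).$$

(v) Put $\Delta=f(x^+)-f$ and $\zeta=G-g$. The vector $G-f=\zeta+\xi$ is normal to $C$ at $P_Cy$. Since $b=\|f\|^2-\operatorname{dist}^2(y,C)$, Lemma 2.1(iii) gives
$$b(x^+)-b\le2\langle G,\Delta\rangle+\|\Delta\|^2+2h\langle\zeta+\xi,g\rangle.$$
As $\|\Delta\|^2\le-h\langle g,\Delta\rangle$ and $h\le1$, the first two terms total at most
$$2\langle\zeta,\Delta\rangle-\|\Delta\|^2/h\le h\|\zeta\|^2.$$
Monotonicity of normals gives $\langle\zeta,hg-G\rangle\ge0$, that is, $\|\zeta\|^2+(1-h)\langle\zeta,g\rangle\le0$. Hence $\langle\zeta,g\rangle\le-\|\zeta\|^2$. Also $\langle\xi,g\rangle\le0$, because $x\in C$. So $b(x^+)-b\le-h\|\zeta\|^2$. □

For $x\in C$ and $\theta\ge0$, define the following analogue of Peetre's $K$-functional:

$$\Phi_x(\theta)=\min\Big\{\theta b(x),\ \inf_{\text{pairs}}\big(D(x,u)+\theta\|w\|^2\big)\Big\}.$$

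It is concave and nondecreasing in $\theta$. By Lemma 2.3(i), it equals $\theta b(x)$ on $[0,1]$.

**Lemma 2.4.** *In the notation of Lemma 2.3, let $\gamma=2h^2-h$. Then*
$$\Phi_{x^+}(\theta+\gamma)\le\Phi_x(\theta)+\gamma b\qquad(\theta\ge1).$$

*Proof.* Note that $\gamma\ge-1/8$, that $\gamma\ge h^2-h$, and that $\gamma\ge h^2$ when $h>1$. By Lemma 2.3(iv) or (v), we have $\Phi_{x^+}(\theta+\gamma)\le\theta b+\gamma b$.

It remains to consider pairs with $\|w\|^2\le b$, since the others do not affect $\Phi_x$. Apply Lemma 2.3(iii). Its last term is at most $\theta(\|w\|^2-\|w'\|^2)$ if $h\le1$, and at most $h(b-\|w'\|^2)$ if $h>1$. In both cases
$$D(x^+,u')+(\theta+\gamma)\|w'\|^2\le D(x,u)+\theta\|w\|^2+\gamma b.\qquad\square$$

## 3. The algorithms and their convergence

We consider the two algorithms of [14], with no initial restriction on the positive sequences involved.

**Algorithm 3.1.** Choose $x_1\in C$. Given $x_k$, stop if $f(x_k)=0$. Otherwise apply (1.2) with $\tau_k=\varrho_k/\|f(x_k)\|$.

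**Algorithm 3.2.** Choose $x_1\in C$ and apply (1.2) with a prescribed sequence $(\tau_k)$.

The next lemma turns Lemma 2.4 into a bound of the form (1.5).

**Lemma 3.3.** *Let $\gamma_k>-1$. Let $\Phi_k:[0,\infty)\to[0,a_k]$ be concave and nondecreasing, with $\Phi_k(\theta)=\theta b_k$ on $[0,1]$. Suppose that*
$$a_{k+1}=a_k+\gamma_kb_k,\qquad \Phi_{k+1}(\theta+\gamma_k)\le\Phi_k(\theta)+\gamma_kb_k\quad(\theta\ge1).$$
*Put $\delta(p,q)=\max_{p\le l<q}\sum_{i=p+1}^l(-\gamma_i)$. Then*
$$a_N\le a_1\max\prod_{j=1}^r\frac{1+\gamma_{q_j}}{1+\delta(q_{j-1},q_j)},$$
*where the maximum is over $r\ge0$ and $0=q_0<\dots<q_r<N$ with $\gamma_{q_j}>0$ for $j\ge1$.*

*Proof.* The measure $\nu_k=-\Phi_k''$ is carried by $[1,\infty)$ and has mass $b_k$. Moreover,
$$\Phi_k(\theta)=\int\min\{\theta,\sigma\}\,d\nu_k(\sigma),\qquad\int\sigma\,d\nu_k\le a_k.$$

Consider finite sums $W(\sigma)=\sigma+\sum_i\mu_i\min\{\sigma,\theta_i\}$ with $\mu_i\ge0$, and set
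$$[W]_k=a_k+\sum_i\mu_i\Phi_k(\theta_i)=a_k+\int(W(\sigma)-\sigma)\,d\nu_k.$$
This quantity is monotone in $W$. If $W$ is linear on $[0,1+\gamma_k]$, we may take all $\theta_i\ge1+\gamma_k$, and the hypotheses give

$$[W]_{k+1}\le a_k+\int(W(\sigma+\gamma_k)-\sigma)\,d\nu_k. \tag{3.1}$$

For a finite set $\mathcal P\subset[1,\infty)\times(0,\infty)$, call its *envelope* the least concave function on $[0,\infty)$ that has slopes at least $1$ and lies above $\mathcal P$ and the origin. The envelope has the above form, and its vertices belong to $\mathcal P$.

For $k=N,N-1,\dots,1$ define
$$\mathcal P_k=\big\{\big(1+\delta(k-1,q),\ (1+\gamma_q)w_{q+1}\big):\ k\le q<N,\ \gamma_q>0\big\}.$$
Let $W_k$ be the envelope of $\mathcal P_k$ and $w_k$ its initial slope. Then
$$w_k=\max\Big\{1,\ \max_q\frac{(1+\gamma_q)w_{q+1}}{1+\delta(k-1,q)}\Big\},$$
so $w_1$ is the maximum in the statement.

We claim that $[W_{k+1}]_{k+1}\le[W_k]_k$. We use that $\delta(k-1,k)=0$ and that $\delta(k-1,q)=\max\{0,\delta(k,q)-\gamma_k\}$ for $q>k$.

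If $\gamma_k\le0$, then $\mathcal P_k$ is the horizontal translate of $\mathcal P_{k+1}$ by $-\gamma_k$. Minimality of $W_{k+1}$ gives $W_{k+1}\le W_k(\cdot-\gamma_k)$, and the claim follows from (3.1).

If $\gamma_k>0$, let $U\ge W_{k+1}$ be the envelope of $\mathcal P_{k+1}$ together with the point $(1+\gamma_k,(1+\gamma_k)w_{k+1})$. Since $U(\sigma)\le w_{k+1}\sigma$, with equality at $1+\gamma_k$, the function $U$ is linear on $[0,1+\gamma_k]$. From there on, its graph joins the added point to some points of $\mathcal P_{k+1}$ and ends with slope $1$. Translated by $-\gamma_k$, all these points belong to $\mathcal P_k$. Hence $U(\sigma+\gamma_k)\le W_k(\sigma)$ for $\sigma\ge1$, and (3.1) applied to $U$ proves the claim.

Finally, $W_N(\sigma)=\sigma$ and $W_1(\sigma)\le w_1\sigma$. Therefore $a_N=[W_N]_N\le[W_1]_1\le w_1a_1$. □

**Theorem 3.4.** *Let $f$ be $\frac1L$-ism, let $z$ solve (2.1), and suppose $\Gamma(4L\tau)<\infty$. Then Algorithm 3.2 satisfies*
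$$\|x_k-z\|^2\le\Gamma(4L\tau)\Big(\|x_1-z\|^2+\frac2L\langle f(z),x_1-z\rangle\Big).$$
*If also $\sum_k\tau_k=\infty$, then $(x_k)$ converges weakly to a solution of (2.1).*

*Proof.* Replace $f$ by $f/L$ and $\tau_k$ by $h_k=L\tau_k$. Put $\gamma_k=2h_k^2-h_k$, $b_k=b(x_k)$ and $u=z-f(z)$. Then $P_Cu=z$ and $(u,0)$ is a pair. Put
$$D_k=D(x_k,u)=\|x_k-z\|^2+2\langle f(z),x_k-z\rangle.$$
Lemma 2.3(ii) gives

$$D_{k+1}\le D_k+(h_k^2-h_k)b_k. \tag{3.2}$$

So $a_k=D_1+\sum_{i<k}\gamma_ib_i$ satisfies
$$a_k\ge D_k+\sum_{i<k}h_i^2b_i\ge\sup\Phi_{x_k}.$$
By Lemma 2.4, Lemma 3.3 applies with $\Phi_k=\Phi_{x_k}$.

Let $d$ be formed from the sequence $4h$. Since $4h_i(1-4h_i)\le-4\gamma_i$, we have $d\le4\delta$. If $\gamma_q>0$, then $h_q>1/2$ and $1+\gamma_q\le4h_q^2$. Consequently
$$\frac{1+\gamma_q}{1+\delta(p,q)}\le\frac{(4h_q)^2}{1+d(p,q)},$$
and we obtain

$$D_k+\sum_{i<k}h_i^2b_i\le\Gamma(4h)D_1. \tag{3.3}$$

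This proves the bound.

By (3.3), $\sum h_k^2b_k<\infty$. By (3.2), $(D_k)$ then converges and $\sum h_kb_k<\infty$. Lemma 2.3(v), and Lemma 2.4 with $\theta=1$, give $b_{k+1}\le b_k+2h_k^2b_k$. So $(b_k)$ converges. If $\sum h_k=\infty$, its limit is $0$.

By (2.2) and the demiclosedness principle for the nonexpansive map $P_C(I-f)$, every weak cluster point of $(x_k)$ solves (2.1). Let $z,z'$ be two of them, with corresponding points $u,u'$. Both $D(x_k,u)$ and $D(x_k,u')$ converge, so $\langle x_k,u-u'\rangle$ converges. Hence $\langle z-z',u-u'\rangle=0$, and Lemma 2.1(ii) gives $z=z'$. □

## 4. Necessity of the conditions

We realize the product in (1.5) by an explicit operator with one block for each link of a chain. Organizing a lower bound around selected long steps is in the spirit of recent work on gradient descent [12]. We first pass to a regular chain.

**Lemma 4.1.** *Fix $h$ and $N$. Among chains with $q_r\le N$, choose one that maximizes $\prod_j4h_{q_j}^2/\sigma_j$, where $\sigma_j=1+d(q_{j-1},q_j)$. Then each link $(p,q)=(q_{j-1},q_j)$ satisfies, with $\sigma=\sigma_j$,*

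$$h_k^2\le4\sigma,\qquad\sum_{i=k}^{q-1}(h_i^2-h_i)\ge-2\sigma\qquad(p<k<q). \tag{4.1}$$

*Proof.* Put $X_l=\sum_{i=p+1}^l(h_i^2-h_i)$ for $p\le l<q$. Then $\min X_l=1-\sigma$. It suffices to prove $\max X_l\le\sigma$. Indeed, all differences of the $X_l$ are then at most $2\sigma$ in modulus, and $h_k^2-h_k\le2\sigma$ implies $h_k^2\le4\sigma$.

Suppose that $X_m=\max X_l>\sigma$. Let $l_1<l_2<\cdots$ be the indices $l\in(p,m]$ such that $X_i>X_{l-1}$ for all $i\in[l,m]$. They satisfy $h_l>1$.

The function $l\mapsto\min_{l\le i\le m}X_i$ rises from at most $0$ to $X_m$. It increases only at these indices, and by less than $h_l^2$. So $\sum_sh_{l_s}^2>X_m$, and $h_{l_s}^2>2^{-s}X_m$ for some $s$.

Insert $l_1,\dots,l_s$ into the chain. We have
$$1+d(p,l_1)\le\sigma,\qquad 1+d(l_i,l_{i+1})\le h_{l_i}^2,\qquad1+d(l_s,q)\le X_m+\sigma<2X_m.$$
The product is therefore multiplied by at least $4^sh_{l_s}^2/(2X_m)>1$, a contradiction. □

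Below, $\Lambda$ is a sufficiently large absolute constant, and
$$t_k=\Lambda h_k,\qquad\alpha=\tfrac1{32},\qquad c_1=\tfrac18\sin\alpha.$$
For a link satisfying (4.1), put $\varepsilon=\Lambda^{-3/4}\sigma^{-1/2}$. Define functions of $\omega\in[0,1]$ by
$$\lambda(\omega)=(\varepsilon\omega)^2+\mathrm i\varepsilon\omega,\qquad Z_k=\prod_{l=k}^{q-1}(1-t_l\lambda)^{-1}\quad(p<k\le q).$$

**Lemma 4.2.** *We have $|Z_k|\le2$. If $t_k+\dots+t_{q-1}\ge1$, then*
$$J:=\operatorname{Re}\Big(e^{\mathrm i\alpha}\int_0^1Z_k\,d\omega\Big)\le\cos\alpha-c_1\varepsilon.$$

*Proof.* Write $\mu=\varepsilon\omega$. By (4.1), $t_l\mu^2\le2\Lambda^{-1/2}$ and $t_l^2\mu^2\le4\Lambda^{1/2}$. Also
$$|1-t_l\lambda|^2\ge(1-t_l\mu^2)^2(1+t_l^2\mu^2).$$
Using $\log(1+s)\ge s/(1+s)$, we get for large $\Lambda$

$$\log|1-t_l\lambda|\ge\tfrac12\log(1+t_l^2\mu^2)-2t_l\mu^2\ge\tfrac14\log(1+t_l^2\mu^2)+2\Lambda\mu^2(h_l^2-h_l). \tag{4.2}$$

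Put $\kappa=\exp(4\Lambda^{-1/2})$. Summing (4.2) and using (4.1) gives
$$|Z_k|\le\kappa\prod_{l=k}^{q-1}(1+t_l^2\mu^2)^{-1/4}\le2.$$

Now put $T=\varepsilon\sum_{l=k}^{q-1}t_l\ge\varepsilon$. The argument of $Z_k$ and its derivative are
$$\Theta(\omega)=\sum_l\arctan\frac{t_l\mu}{1-t_l\mu^2},\qquad\Theta'(\omega)=\sum_l\frac{\varepsilon t_l(1+t_l\mu^2)}{(1-t_l\mu^2)^2+t_l^2\mu^2}.$$
If all $\varepsilon t_l\le1$, then $T/2\le\Theta'\le2T$. We distinguish three cases.

*Case 1: $T\le1$.* Here $T\omega/2\le\Theta\le2$, so $\cos(\alpha+\Theta)\le\cos\alpha-\frac12T\omega\sin\alpha$, and the right side is positive. The first inequality in (4.2) gives $|Z_k|\le e^{2\varepsilon T}$. Hence
$$J\le\cos\alpha-\tfrac14T\sin\alpha+4\varepsilon T\le\cos\alpha-c_1T.$$

*Case 2: $T>1$ and all $\varepsilon t_l\le1$.* The range of $\alpha+\Theta$ meets at most $2T$ of the intervals of radius $1/16$ centred on $2\pi\mathbb Z$. Each has a preimage of measure at most $1/(4T)$. So $\cos(\alpha+\Theta)\le\cos2\alpha$ on at least half of $[0,1]$, and
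$$J\le\kappa(1+\cos2\alpha)/2=\kappa\cos^2\alpha.$$

*Case 3: some $\varepsilon t_l>1$.* For $\omega\ge1/2$ we have $|Z_k|\le\kappa(5/4)^{-1/4}\le\kappa\cos2\alpha$. Again $J\le\kappa\cos^2\alpha$.

For large $\Lambda$, $\kappa\cos^2\alpha\le\cos\alpha-c_1\varepsilon$. This completes the proof. □

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $\tau$ be a positive sequence, $L>0$ and $R<\Gamma(cL\tau)$. Then there are $n$, a $\frac1L$-ism operator $f$ on $C=\mathbb R^n$ with $f(0)=0$, and $x_1\ne0$, such that Algorithm 3.2 gives $\|x_k\|^2\ge R\|x_1\|^2$ for some $k$.*

*If $\Gamma(cL\tau)=\infty$, then some $\frac1L$-ism operator on $C=\ell^2$ with $f(0)=0$ has an unbounded sequence of iterates.*

*Proof.* Put $c=1/(6\Lambda)$ and $h=cL\tau$. We may assume $R>1$. By Lemma 4.1 there is a chain with $r\ge1$ and $\prod_j4h_{q_j}^2/\sigma_j\ge R$ whose links satisfy (4.1).

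*Step 1: the operator.* Regard $L^2([0,1];\mathbb C)$ as a real Hilbert space. Our variable is $x=(\xi^j,y^j)_{j=1}^{r+1}$, with $\xi^j\in\mathbb R$ and $y^j\in L^2$.

For $j\le r$, let $\varepsilon_j$ and $\lambda_j$ belong to the $j$th link $(p,q)$, and put $\chi_j=|Z_{p+1}|/4\le1/2$. Vectors $g_j$ with $\|g_j\|\le1$ and numbers $s_j,v_j\ge0$ will be chosen below. For $j=r+1$ all these data are zero. Put $\pi_0=0$ and
$$\pi_j(x)=\min\{v_j,(\langle g_j,y^j\rangle-s_j)_+\},\qquad\phi_j(x)=\tfrac18\big(\pi_{j-1}(x)-\xi^j-\langle\chi_j,y^j\rangle\big)_+ .$$
Define $F$ blockwise by
$$F_j(x)=\big(-\phi_j,\ \ \lambda_jy^j-\phi_j\chi_j+\tfrac18\pi_jg_j\big).$$
Then $F(0)=0$.

Let $\Delta$ denote differences between two points. The definitions give
$$\Delta\pi_j\langle g_j,\Delta y^j\rangle\ge(\Delta\pi_j)^2,$$
$$-\Delta\phi_j\big(\Delta\xi^j+\langle\chi_j,\Delta y^j\rangle\big)\ge8(\Delta\phi_j)^2-\Delta\phi_j\Delta\pi_{j-1}\ge4(\Delta\phi_j)^2-\tfrac1{16}(\Delta\pi_{j-1})^2.$$
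Since $\operatorname{Re}\lambda_j\ge|\lambda_j|^2/2$, it follows that
$$\langle\Delta F,\Delta x\rangle\ge\sum_j\Big(\tfrac12\|\lambda_j\Delta y^j\|^2+4(\Delta\phi_j)^2+\tfrac1{16}(\Delta\pi_j)^2\Big)\ge\tfrac16\|\Delta F\|^2.$$
So $f=LF/6$ is $\frac1L$-ism, and the iteration reads $x_{k+1}=x_k-t_kF(x_k)$.

Start the first block at $(1,\chi_1)$ and all other blocks at zero. Then $\|x_1\|^2\le2$. No block is affected by later ones, so the remaining data can be chosen in the order $j=1,\dots,r$. We shall ensure that

$$\pi_j(x_k)=0\ \text{ if }k<q_j\text{ and }\sum_{l=k}^{q_j-1}t_l\ge1,\qquad\pi_j(x_{q_j})\ge\tfrac34v_j. \tag{4.3}$$

Fix $j$. Write $p=q_{j-1}$, $q=q_j$ and $v=v_{j-1}$, with $v_0=0$, and drop the index $j$ from $\xi,y,\phi,\chi,\lambda$. In Steps 2 and 3 we follow block $j$ with $g_j$ provisionally set to $0$.

*Step 2: the long step at $p$.* Let $2\le j\le r+1$. By (4.3) for $j-1$, the block remains zero until the steps left before index $p$ total less than $1$. For these remaining steps, $|1-t_k\lambda|\le1$. Induction gives $|y_k|\le\xi_k\chi$ pointwise and $\phi(x_k)\le v/8$ for $k\le p$. Thus $\xi_p\le v/8$, and
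$$\phi(x_p)\ge\tfrac18\big(\tfrac34v-2\xi_p\big)\ge v/16.$$

Put $S=S_j=t_p\phi(x_p)$. Since $t_p>\Lambda$,

$$S_j\ge t_pv/16\ge4v. \tag{4.4}$$

Moreover $y_{p+1}=S\chi+(1-t_p\lambda)y_p$, and the last term has modulus at most $(2\Lambda^{-1}+4\Lambda^{-3/4})S\chi$. Therefore

$$\xi_{p+1}\ge S\ge4v,\qquad\tfrac12S\chi\le|y_{p+1}|\le2S\chi,\qquad\|y_k\|\le S/16\quad(k\le p). \tag{4.5}$$

For $j=1$, (4.5) holds with $S_1=1$.

*Step 3: motion up to $q$.* Let $j\le r$. While $\phi$ vanishes, $\xi$ stays constant and $y_k=Z_ky_{p+1}/Z_{p+1}$. By (4.5) and Lemma 4.2, this gives $|y_k|\le S$. Hence
$$\xi_k+\langle\chi,y_k\rangle\ge S/2\ge v\ge\pi_{j-1}(x_k).$$
By induction, $\phi(x_k)=0$ for all $p<k\le q$, whatever the earlier blocks do. It follows that $y_k=Z_ky_q$ and $|y_q|\ge S/8$.

*Step 4: choice of the data.* Define
$$\langle g_j,y\rangle=\frac S8\operatorname{Re}\Big(e^{\mathrm i\alpha}\int_0^1\frac y{y_q}\,d\omega\Big),\qquad v_j=\frac{c_1\varepsilon_jS}8,\qquad s_j=\frac S8\cos\alpha-v_j.$$
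Then $\|g_j\|\le1$ and $s_j\ge S/16$. By (4.5) and Lemma 4.2, $\pi_j$ vanishes on the provisional orbit at every index listed in (4.3). So the true orbit agrees with the provisional one until the steps left before $q$ total less than $1$.

During those steps, the term $\pi_jg_j/8$ displaces $y$ by at most $v_j/8\le S/4$ in total, because $|1-t_k\lambda|\le1$. Inductively, $\xi_k+\langle\chi,y_k\rangle\ge S/4\ge v$, so $\phi$ still vanishes. Thus $\pi_j(x_q)\ge7v_j/8$, which completes (4.3).

*Step 5: conclusion.* By (4.4),
$$\frac{S_{j+1}}{S_j}\ge\frac{c_1\varepsilon_jt_{q_j}}{128}=\frac{c_1\Lambda^{1/4}}{128}\cdot\frac{h_{q_j}}{\sqrt{\sigma_j}}\ge\frac{3h_{q_j}}{\sqrt{\sigma_j}}.$$
Hence $\|x_{q_r+1}\|^2\ge S_{r+1}^2\ge2R\ge R\|x_1\|^2$.

Let $E$ be the span of $x_1,\dots,x_{q_r+1}$. The operator $P_Ef$ on this finite-dimensional space is $\frac1L$-ism, vanishes at $0$, and produces the same points. This proves the first assertion.

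Suppose now that $\Gamma(cL\tau)=\infty$. The scaling $f\mapsto sf(\cdot/s)$ preserves $L$. So for each $m$ there is an example whose orbit starts with norm $2^{-m}$ and reaches norm at least $m$. The Hilbert direct sum of these examples proves the second assertion. □

Theorems 3.4 and 4.3 prove (1.6). They also give our main result.

**Theorem 4.4.** *For a positive sequence $(\tau_k)$, the following are equivalent.*

(i) *Condition (1.7) holds.*

(ii) *For every $\mathcal H$, $C$ and ism operator $f$ for which (2.1) is solvable, Algorithm 3.2 converges weakly to a solution from every $x_1\in C$.*

(iii) *For $C=\mathcal H=\ell^2$ and every ism operator having a zero, Algorithm 3.2 converges weakly to a zero from every $x_1$.*

*In particular, under (1.7) the CQ algorithm converges to a solution of every consistent SFP.*

*Proof.* Theorem 3.4 shows that (i) implies (ii), and (iii) is a special case of (ii). Assume (iii). Weakly convergent sequences are bounded, so Theorem 4.3 gives $\Gamma(L\tau)<\infty$ for all $L$. If $\sum\tau_k<\infty$, then for $f=sI$ with small $s>0$ every nonzero orbit has a nonzero limit. Hence $\sum\tau_k=\infty$. □

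**Example 4.5.** Fix an integer $m\ge1$ and $a\ge0$. For $j=1,2,\dots$, take $j^2$ steps of size $1/j$, followed by a burst of $m$ steps of size $j^a$. *Then (1.7) holds if and only if $2ma<1$.*

Indeed, fix $L$. For large $j$, the $j$th run of small steps contributes between $Lj/2$ and $Lj$ to $\sum h_i(1-h_i)$.

If $2ma\ge1$, take $L=2$ and a chain through all burst steps. Each late burst contributes a factor of at least $4j/(1+2j)\ge4/3$, so $\Gamma(2\tau)=\infty$.

If $2ma<1$, the $j$th burst has $\sum h_i^2=o(j)$. So for large $j$, every link entering it has $d\ge Lj/5$. In any chain, the factors belonging to that burst then have product $O(j^{2ma-1})$, which is eventually below $1$. Hence $\Gamma(L\tau)<\infty$.

**Example 4.6.** For a nonexpansive map $T$, the operator $f=I-T$ is $\frac12$-ism. With $C=\mathcal H$, (1.2) is then the Krasnosel'skii–Mann iteration. For steps in $(0,1)$, the classical sufficient condition for weak convergence is $\sum\tau_k(1-\tau_k)=+\infty$; see [8, 3].

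Let $s$ be a large integer, and repeat periodically $s^3$ steps of size $1/2$ and two steps of size $s$. The series still diverges to $+\infty$. However, each period contributes a factor of at least $(2cs)^4/(1+cs^3)>1$ to $\Gamma(2c\tau)$. By Theorem 4.3, some nonexpansive map on $\ell^2$ with a fixed point has unbounded iterates.

We finish with the normalized steps.

**Theorem 4.7.** *Let $(\varrho_k)$ be positive. Algorithm 3.1 terminates at or converges to a solution, for every consistent SFP and every $x_1\in C$, if and only if (1.4) holds. A single SFP with $C=\mathbb R^2$ shows necessity for all sequences.*

*Proof.* Sufficiency is [14, Theorem 3.8]. For necessity, fix a unit vector $e\in\mathbb R^2$ and take
$$Ax=(x,\langle x,e\rangle),\qquad Q=\{(y,t)\in\mathbb R^2\times\mathbb R:\|y\|\le t\}.$$
The solution set is the ray $\mathbb R_+e$, and $f$ is the gradient of $\frac14(\|x\|-\langle x,e\rangle)^2$. Off the ray, a step is
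$$x^+=x-\varrho\,\frac{u-e}{\|u-e\|},\qquad u=\frac x{\|x\|}.$$

If $\sum\varrho_k<\infty$, it suffices to start farther than $\sum\varrho_k$ from the ray.

Suppose that $\sum\varrho_k^2=\infty$. The step map is real analytic on the connected complement of the ray, and its Jacobian determinant tends to $1$ along rays. So preimages of null sets are null. We may therefore choose $x_1\notin\mathbb Re$ whose orbit never meets the solution set.

Put $V(x)=\|x\|+\langle x,e\rangle$, so that $V(x_1)>0$. Since $u-e\perp u+e$, we have $V(x^+)-V(x)=\|x^+\|-\langle x^+,u\rangle$. Also
$$\|x^+\|^2-\langle x^+,u\rangle^2=\frac{\varrho^2V(x)}{2\|x\|}.$$
Hence
$$V(x_{k+1})\ge V(x_k)\Big(1+\frac{\varrho_k^2}{4\|x_k\|\|x_{k+1}\|}\Big).$$
A bounded orbit would give $V(x_k)\to\infty$, which contradicts $V(x)\le2\|x\|$. So the orbit is unbounded. □

**Remark 4.8.** The operators in Theorem 4.3 are not gradients, and their dimension grows with the chain. We do not claim that (1.7) is necessary for the SFP alone, or in one fixed dimension. The exact conditions in those settings, and the best constants in (1.6), remain to be found.
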